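# Exact and Inference Optimal Tests for a Mean under High Serial Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests built on a long run variance estimator have Type 1 errors that approach the nominal level at polynomial rates, and the approximation fails as the correlation approaches one. We instead calibrate the sample mean by its conditional distribution given the first $p$ sample autocovariances and the end values of the series. The resulting test is exact for every Gaussian autoregression of order $p$. Over a nonparametric Gaussian class, its size distortion is exponentially small in $p$, uniformly in an autoregressive root $\rho\in[0,1)$. Its local power loss is that of a Student test with $T/(2p+2\ell)$ degrees of freedom, where $\ell=(1+\rho)/(1-\rho)$. This holds whenever $p\to\infty$, $p=o(T/\log T)$ and $T(1-\rho)\to\infty$. A lower bound for all tests shows that the loss is optimal, including the constant, when the tolerated size distortion is smaller than every power of $T$ or when $\ell/\log T\to\infty$. For slowly growing $p$, the test remains asymptotically valid without Gaussianity.

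## 1 Introduction

Inference about the mean of a stationary series depends on the long run variance (LRV)
$$\Omega=\sum_{h=-\infty}^{\infty}\Gamma(h),$$
where $\Gamma(h)$ is the autocovariance at lag $h$. The usual test divides the sample mean by a kernel estimate of its standard error (Newey and West, 1987; Andrews, 1991), often with fixed-smoothing critical values (Kiefer and Vogelsang, 2005).

The higher-order theory of these tests is mostly set in the Gaussian location model. With sample size $T$, fixed smoothing gives a size distortion of order $1/T$ (Jansson, 2004; Sun, Phillips and Jin, 2008), and a bootstrap reduces this to $o(1/T)$ (Zhang and Shao, 2013). In both cases the power loss does not vanish. When the smoothing increases with $T$, positive semidefinite kernels trade size against power along a polynomial frontier (Lazarus, Lewis and Stock, 2021). None of these approximations is uniform in the strength of the correlation. Once all stationary AR(1) errors are allowed, the standard tests have size one (Preinerstorfer and Pötscher, 2016).

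Flat-top and lugsail kernels remove the leading bias of the LRV estimator (Politis and Romano, 1995; Vats and Flegal, 2022). For the zero lugsail kernel, Kurtz-Garcia and Flegal (2026) approximate the Type 1 error by the nominal level plus a term that involves only the omitted lags. Under geometric dependence this term is exponentially small in the bandwidth. They select the smallest bandwidth that brings it below a tolerance $\tau$, which is of order $1/T$ at a fixed correlation. Their approximation drops a remainder that is not known to be below $\tau$, and their simulations still show overrejection at high correlation.

Their rule suggests two questions. Is there an efficient test whose size distortion really comes only from the omitted lags, however high the correlation? What is the least power that must be given up to meet a tolerance $\tau$? We answer both with three results.

First, we replace studentization by conditioning on $p$ sample autocovariances. The size distortion is then bounded in finite samples by the partial autocorrelations beyond lag $p$. It is exponentially small in $p$, uniformly up to a unit root (Theorem 1).

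Second, we find the power loss of this test. It is
$$2A_\delta\,\frac{p+\ell}{T}\,\{1+o(1)\},\qquad \ell=\frac{1+\rho}{1-\rho},$$
where $A_\delta$ is explicit and $\rho$ is the persistent root (Theorem 2). This is the main technical result, because the conditioning statistic may have dimension of order almost $T$. We also prove first-order validity for non-Gaussian errors (Theorem 3).

Third, we show that every test with tolerance $\tau\le 1/T$ loses at least the same amount with $p$ replaced by $\log(1/\tau)/\log(1/r)$. Here $r$ is the decay rate of the remaining dependence (Theorem 4). This gives an optimal bandwidth rule. The cost of accuracy and the cost of persistence add, and the rule does not depend on $\rho$.

Conditioning on sufficient statistics is the classical route to similar tests (Lehmann and Romano, 2005, Chapter 4). Anderson (1948) and Jansson and Moreira (2006) use it in time series, and Barber and Janson (2022) develop an approximate version. Dufour (1990) and Dufour and Torrès (2000) obtain exact inference in autoregressive models of fixed order through bounds and sample splitting. The exactness in Theorem 1(a) is an application of the classical principle. To our knowledge, the power expansion and the optimality result are new.

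Other approaches address parts of the problem. Gaps between batches (Fox, Goldsman and Swain, 1991) make a Gaussian $t$ test nearly exact, but the gaps must be long relative to $\ell$. Müller (2014) treats strong autocorrelation with a fixed number of cosine averages, and Dou (2024) derives optimal tests under a known bound on persistence. Jirak and Wu (2026) give Berry–Esseen bounds for the zero lugsail Bartlett statistic with non-Gaussian data.

Section 2 states the model and Section 3 defines the test. Section 4 gives its limiting behavior and Section 5 derives the bandwidth rule. Section 6 contains examples and limitations. All proofs are in the appendices.

## 2 Model, Assumptions, and Test

We observe
$$y_t=\theta+w_t,\qquad t=1,\dots,T,$$
and test $H_0:\theta=0$ against $H_A:\theta\ne0$ at level $\alpha\in(0,1)$. The errors are stationary with mean zero and spectral density $f(\omega)=\sum_h\Gamma(h)e^{ih\omega}$, so that $\Omega=f(0)$. They are Gaussian except in Theorem 3. A test is any measurable function $\psi:\mathbb R^T\to[0,1]$.

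**Assumption 1.** For fixed $r\in(0,1)$ and $M>0$, the spectral density belongs to the class $\mathscr F(r,M)$ of functions
$$f(\omega)=\frac{g(\omega)}{|1-\rho e^{i\omega}|^2},\qquad \log g(\omega)=c_0+2\sum_{h\ge1}c_h\cos h\omega,$$
with $\rho\in[0,1)$, $c_0\in\mathbb R$, and $|c_h|\le Mr^h/h$ for $h\ge1$.

For example, $g$ may be any ARMA spectrum with at most $M$ inverse roots, each of modulus at most $r$. The root $\rho$ may be arbitrarily close to one. For each $f$ we fix one such representation and put $\ell=(1+\rho)/(1-\rho)$. In asymptotic statements under Assumption 1, $f$ may depend on $T$.

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $z=\Phi^{-1}(1-\alpha/2)$. Let $\Sigma_f$ be the covariance matrix of the sample and $\mathbf 1$ the vector of ones. For fixed $\delta>0$ we consider the alternatives $\pm\theta_f$, where
$$\theta_f=\delta(\mathbf 1'\Sigma_f^{-1}\mathbf 1)^{-1/2}.$$

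If $f$ were known, the generalized least squares test would maximize average power at these alternatives. Its power is $\beta=\Phi(\delta-z)+\Phi(-\delta-z)$. The *power loss* of $\psi$ is
$$\Delta(\psi,f)=\beta-\tfrac12\left(E_{\theta_f,f}\,\psi+E_{-\theta_f,f}\,\psi\right).$$

A Student test with $n$ degrees of freedom has power loss $A_\delta/n+o(1/n)$ (compare Hodges and Lehmann, 1970), where
$$A_\delta=\tfrac14\,\delta z^2\{\phi(z-\delta)-\phi(z+\delta)\}.$$

## 3 Conditional Critical Values

### 3.1 The Conditional Test

Let $p\ge1$ and $T\ge4p+2$. Let $y_\partial$ collect the first $p$ and last $p$ observations, and call the remaining observations *interior*. Define
$$s_h=\sum_{t=1}^{T-h}y_ty_{t+h},\qquad C=(y_\partial,s_0,\dots,s_p),\qquad S=\sum_{t=1}^Ty_t .$$

Hold $y_\partial$ fixed, and draw the interior observations uniformly from the set on which $(s_0,\dots,s_p)$ is within $\epsilon$ of its observed value. The *reference law* of $S$ is its weak limit as $\epsilon\downarrow0$. It depends only on $C$. For almost every sample it exists and has no atoms (Appendix A).

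The test statistic is the sum with an end correction,
$$U=S+\hat\lambda\,(y_1+y_T),\qquad \hat\lambda=\frac{k\,s_0}{s_0-s_k},\qquad k=\lceil p^{1/3}\rceil .$$
The correction imitates generalized least squares at high correlation. It is a function of $C$, so the reference law of $S$ determines that of $U$.

The *conditional test* $\psi_p$ rejects when $|U|$ exceeds the $1-\alpha$ quantile of the reference law of $|U|$. It accepts if that law is undefined. The test is nonrandomized and scale invariant, and $p$ is its only tuning parameter.

### 3.2 Type 1 Error

**Theorem 1 (Size).**

(a) *Suppose $(y_1,\dots,y_p)$ has a density and $y_t=\sum_{j=1}^pa_jy_{t-j}+\varepsilon_t$ for $t>p$. Here the $a_j$ are arbitrary real numbers, and the $\varepsilon_t$ are i.i.d. $N(0,\sigma^2)$, $\sigma>0$, and independent of the initial values. Then $E(\psi_p\mid C)=\alpha$.*

(b) *For any stationary Gaussian errors with a spectral density and partial autocorrelations $\pi_h$,*
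$$|E_{0,f}\,\psi_p-\alpha|\le\frac12\left\{\sum_{h=p+1}^{T-1}(T-h)\log\frac1{1-\pi_h^2}\right\}^{1/2}.$$

(c) *There is a constant $K$, depending only on $r$ and $M$, such that*
$$\sup_{f\in\mathscr F(r,M)}|E_{0,f}\,\psi_p-\alpha|\le K\sqrt T\,p^Mr^p .$$

These bounds contain no kernel bias, no de-meaning bias and no remainder of order $1/T$. Applying the test to $y_t-\theta$ for each $\theta$ gives a confidence set with the same bounds on its coverage error.

## 4 Limiting Behavior

### 4.1 Power

**Theorem 2 (Power).** *Under Assumption 1, suppose that $p\to\infty$, $(p\log T)/T\to0$ and $\ell/T\to0$. Then*
$$\Delta(\psi_p,f)=2A_\delta\,\frac{p+\ell}{T}\left\{1+O\left(p^{-1/3}+\sqrt{\frac{p+\ell}{T}}\right)\right\}+O\big(\sqrt T\,p^Mr^p\big).$$
*The last term is absent if $1/g$ is a cosine polynomial of degree less than $p$.*

Once $p$ is large enough to remove the last term, the test is therefore asymptotically efficient along every sequence with $T(1-\rho)\to\infty$.

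**Remark 1.** Equation (B.8) shows that the conditional critical value fluctuates, to first order, like a kernel standard error for the prewhitened series $y_t-\rho y_{t-1}$. The lag weights are
$$\kappa(h)=\begin{cases}1,&|h|<p,\\(1+\rho)\rho^{|h|-p},&|h|\ge p.\end{cases}\tag{1}$$
This window has a flat top and then, for $\rho>0$, rises above one as a lugsail window does. The test produces these weights without being given $\rho$.

### 4.2 Non-Gaussian Errors

**Assumption 2.** The errors form a fixed fourth-order stationary process with absolutely summable autocovariances and fourth-order cumulants. Moreover, $f>0$ everywhere and $T^{-1/2}\sum_{t\le T}w_t\overset d\to N(0,\Omega)$.

**Theorem 3 (Robustness).** *Under Assumption 2, let $p\to\infty$, $p^4/T\to0$ and $\theta=\delta\sqrt{\Omega/T}$ with $\delta\in\mathbb R$. Then $\psi_p$ agrees with the test that rejects when $|S|>z\sqrt{T\Omega}$, with probability tending to one.*

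## 5 Bandwidth Rules

### 5.1 A Bound for All Tests

We say that $\psi$ has *tolerance* $\tau$ if $|E_{0,f}\,\psi-\alpha|\le\tau$ for every $f\in\mathscr F(r,M)$. Let $\Delta^*(\tau,f)$ be the infimum of $\Delta(\psi,f)$ over all such tests. The infimum includes tests with data-driven bandwidths and tests tailored to the particular $f$. Put
$$p_\tau=\frac{\log(1/\tau)}{\log(1/r)}.$$

**Theorem 4 (Lower Bound).** *Let $f\in\mathscr F(r,M_0)$ for a fixed $M_0<M$. If $\tau\le1/T$ and $p_\tau+\ell=o(T)$, then*
$$\Delta^*(\tau,f)\ge2A_\delta\,\frac{p_\tau+\ell}{T}\,\{1-o(1)\}.$$

### 5.2 Inference Optimal Bandwidth Rule

Define
$$p_{opt}=\min\{p\ge1:\sqrt T\,p^{M+1}r^p\le\tau\}.$$

**Corollary 1.** *In the setting of Theorem 4, suppose also that $\log(1/\tau)=o(T/\log T)$. Then $\psi_{p_{opt}}$ has tolerance $\tau$ for all large $T$, and*
$$1\le\frac{\Delta(\psi_{p_{opt}},f)}{\Delta^*(\tau,f)}\le1+\frac{\log T}{2\log(1/\tau)+2\ell\log(1/r)}+o(1).$$
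*In particular, if $\{\log(1/\tau)+\ell\}/\log T\to\infty$, then*
$$\Delta^*(\tau,f)\sim\Delta(\psi_{p_{opt}},f)\sim\frac{2A_\delta}{T}\left\{\frac{\log(1/\tau)}{\log(1/r)}+\frac{1+\rho}{1-\rho}\right\}.$$
*In the remaining cases the ratio is at most $3/2+o(1)$.*

### 5.3 Practical Considerations

The rule uses the constants $(r,M)$ that define the class, but it needs no bound on $\rho$. If those constants are unknown, any $p$ with $\log T\ll p\ll T/\log T$ gives a size distortion below every power of $T$. The power loss still vanishes whenever $\ell=o(T)$.

The reference law is free of unknown parameters, so its quantile can be simulated. If the simulation uses a Markov chain, the method of Besag and Clifford (1989) gives a valid Monte Carlo test without requiring the chain to have mixed.

## 6 Examples and Discussion

### 6.1 Examples

For a fixed Gaussian ARMA process with positive spectral density, take $p=\lceil\log^2T\rceil$. The size distortion is at most $\exp(-c\log^2T)$ for some $c>0$, and the power loss is of order $(\log^2T)/T$. At the other extreme, $p=\lceil T/\log^2T\rceil$ gives size distortion at most $\exp(-cT/\log^2T)$, and the test is still asymptotically efficient.

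For high correlation, let $\rho=1-T^{-1/2}$ and $p=\lceil T^{1/3}\rceil$. The size distortion is at most $\exp(-cT^{1/3})$, and the power loss is that of a Student test with $\sqrt T/4$ degrees of freedom. By Theorem 4, no test has a smaller leading loss even if its tolerance is relaxed to $1/T$.

### 6.2 Discussion

At high correlation, the rule of Kurtz-Garcia and Flegal (2026) uses a number of lags of order $\ell\log(T/\ell)$, because the kernel must cover the slowly decaying autocovariances. The conditional test uses a number of order $\log(1/\tau)$ at every $\rho$. Persistence then affects only its power, and by an amount that no equally accurate test can avoid.

The results have limits. The exponential accuracy and the optimality are proved for a scalar mean with Gaussian errors. When $T(1-\rho)$ stays bounded, the size bound holds but we make no claim about power. When both $\log(1/\tau)$ and $\ell$ are $O(\log T)$, we determine the optimal loss only within a factor of $3/2$.

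## Appendix A. Proof of Theorem 1

For real $u_0,\dots,u_p$ and $v_0,\dots,v_p$,
$$\sum_{t=p+1}^T\Big(\sum_iu_iy_{t-i}\Big)\Big(\sum_jv_jy_{t-j}\Big)=\sum_{i,j}u_iv_js_{|i-j|}+(\text{a quadratic form in }y_\partial).\tag{A.1}$$
Indeed, each product that appears in $s_{|i-j|}$ but not in $\sum_{t>p}y_{t-i}y_{t-j}$ has both indices at most $p$ or both above $T-p$.

*Proof of Theorem 1(a).* Let $y$ be the unit vector at time $2p+1$. At this point the gradients of $s_0,\dots,s_p$ are nonzero and have disjoint supports in $\{p+1,\dots,3p+1\}$. The gradient of $S$ is nonzero at the interior time $3p+2$. Hence the polynomial map $y\mapsto(C,S)$ has full rank at one point, and so almost everywhere.

The image of Lebesgue measure under this map is therefore absolutely continuous. It is locally finite because $s_0=|y|^2$. By Lebesgue's differentiation theorem, the reference law exists almost everywhere, has a density, and is the conditional law of $S$ given $C$ under Lebesgue measure.

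By (A.1), the density of $y$ in part (a) is a function of $C$. It therefore gives the same conditional law. ∎

*Proof of Theorem 1(b).* Let $\sigma_j^2=\Gamma(0)\prod_{h\le j}(1-\pi_h^2)$ be the prediction variance of order $j$. Consider the law that has the true marginal for the first $p$ values and then follows the best predictor of order $p$, with innovation variance $\sigma_p^2$. By the chain rule, the Kullback–Leibler divergence of the true law from this one is
$$\frac12\sum_{t=p+1}^T\log\frac{\sigma_p^2}{\sigma_{t-1}^2}=\frac12\sum_{h=p+1}^{T-1}(T-h)\log\frac1{1-\pi_h^2}.$$
Apply part (a) and Pinsker's inequality. ∎

In Appendices A–C, the symbol $\lesssim$ hides constants that do not depend on $T$, $p$ or $f$.

**Lemma 1.** *Let $f\in\mathscr F(r,M)$ with $c_0=0$, and let $1/g_p$ be the Fourier partial sum of $1/g$ of degree $p-1$. Then $\epsilon_p:=\sup|g/g_p-1|\lesssim p^Mr^p$.*

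*If $\epsilon_p\le1/2$, then $f_p=g_p/|1-\rho e^{i\omega}|^2$ is an AR($p$) spectrum. The functions $g$ and $g_p$ are bounded away from zero and have two bounded derivatives, uniformly in $f$ and $p$. Gaussian samples with a common mean and spectra $f$ and $f_p$ are within $\sqrt T\epsilon_p/2$ in total variation.*

*Proof.* Regard $1/g$ as a function of $e^{i\omega}$. It extends analytically to the annulus with radii $r$ and $1/r$. For large $h$, its modulus on the circle of radius $(1-1/h)/r$ is at most $h^M(1-r)^{-M}$. By Cauchy's estimate its $h$th Fourier coefficient is $O(h^Mr^h)$.

Since $\log g$ is uniformly bounded, this gives the bound on $\epsilon_p$ and the bounds on $g$ and $g_p$. The function $1/f_p$ is a positive cosine polynomial of degree at most $p$, so $f_p$ is an AR($p$) spectrum.

The eigenvalues $\lambda_i$ of $\Sigma_{f_p}^{-1}\Sigma_f$ lie in $[1-\epsilon_p,1+\epsilon_p]$. The Kullback–Leibler divergence is therefore $\frac12\sum_i(\lambda_i-1-\log\lambda_i)\le T\epsilon_p^2/2$, and Pinsker's inequality finishes the proof. ∎

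Theorem 1(c) follows from part (a), Lemma 1 and scale invariance. It is trivial when $\epsilon_p>1/2$.

## Appendix B. Proof of Theorem 2

We construct a vector field that moves the sample mean and leaves $C$ unchanged. Integration by parts along this field gives a Stein identity conditionally on $C$. The combination of Stein's method with the Gaussian divergence operator follows Nourdin and Peccati (2012).

By Lemma 1, replacing $f$ by $f_p$ changes the power loss by $O(\sqrt T\epsilon_p)$. Here we also use $\theta_f/\theta_{f_p}=1+O(\epsilon_p)$. We may therefore assume that $1/g$ is a cosine polynomial of degree less than $p$. After rescaling, $g$ and its Fourier coefficients $\gamma(h)$ satisfy
$$g(0)=1,\qquad 1\lesssim g\lesssim1,\qquad \sum_h(1+|h|)|\gamma(h)|\lesssim1.\tag{B.1}$$
All expectations below are under $H_0$.

### B.1 Notation and Gaussian Tools

Put
$$L=p+\ell,\qquad b=L/T,\qquad \eta=T^{-1/2}+b,$$
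so that $b\le\eta\lesssim\sqrt b$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm.

The notation $X=O_*(a)$ means that $(E|X|^q)^{1/q}\le K_qa$ for every $q<\infty$. An event is *negligible* if its probability is $O(b^q)$ for every $q$. If $X=O_*(\sqrt b)$, then $\{|X|>\epsilon\}$ is negligible for each fixed $\epsilon>0$.

We use three standard facts about $x\sim N(0,\Sigma)$ when the eigenvalues of $\Sigma$ are bounded above and away from zero. The constants do not depend on the dimension.

* **Hypercontractivity** (Nualart, 2006, Section 1.4). If $X$ is a vector of polynomials in $x$ of degree at most three and $E|X|^2\le a^2$, then $X$ and $\nabla X$ are $O_*(a)$. In particular, $x'Ax-E\,x'Ax=O_*(|A|)$.

* **Hanson–Wright inequality** (Rudelson and Vershynin, 2013). We have
$$P(|x'Ax-E\,x'Ax|>t)\le2\exp\{-c\min(t^2/|A|^2,\,t/\|A\|)\}.$$

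* **Meyer's inequality** (Nualart, 2006, Section 1.5). Let $V$ be a locally Lipschitz vector field with $V$ and $\nabla V$ of polynomial growth. Put $\nabla^*V=x'\Sigma^{-1}V-\operatorname{div}V$. Then $E(V'\nabla u)=E(u\nabla^*V)$ for bounded Lipschitz $u$. If $V$ and $\nabla V$ are $O_*(a)$, then so is $\nabla^*V$.

### B.2 Prewhitening

Define $x_1=\sqrt{1-\rho^2}\,y_1$ and $x_t=y_t-\rho y_{t-1}$ for $t\ge2$. Let $\Sigma$ be the covariance matrix of $x$. When $y$ has mean $\theta\mathbf 1$, the mean of $x$ is $\theta(1-\rho)\nu$, where $\nu=(\sqrt\ell,1,\dots,1)'$. The standardized generalized least squares statistic is
$$Z=\zeta'x,\qquad \zeta=\Sigma^{-1}\nu/|\Sigma^{-1/2}\nu|.$$
Let $\iota=\mathbf 1/\sqrt T$, and let $\operatorname{TV}(u)$ be the total variation of a vector $u$ extended by zeros.

**Lemma 2.** *Assume only (B.1) and $\ell=o(T)$. The eigenvalues of $\Sigma$ are bounded above and away from zero. For $|a|\le1$,*
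$$|(\Sigma^a-I)u|\lesssim\operatorname{TV}(u),\qquad |(\Sigma^a-I)\nu|\lesssim1.$$
*For $0\le a\le1$, we have $|\Sigma^a\zeta-\iota|\lesssim\sqrt{\ell/T}$. If $Q^\circ$ is a symmetric Toeplitz matrix whose generating sequence has total variation $O(1)$ and tends to zero, then $|\Sigma^aQ^\circ\Sigma^{a'}-Q^\circ|\lesssim\sqrt T$ for $|a|,|a'|\le1$.*

*Proof.* If $g\equiv1$, then $\Sigma=I$. Covariance matrices are monotone in the spectrum, so the eigenvalues of $\Sigma$ lie between $\inf g$ and $\sup g$.

Since $|\rho^{|h-j|}-\rho^{|h|}|\le|j|(1-\rho)$,
$$(1-\rho^2)\Gamma(h)=\sum_j\gamma(j)\rho^{|h-j|}=\rho^{|h|}+O(1-\rho).\tag{B.2}$$
Thus $\Sigma_{11}=1+O(1/\ell)$. Also,
$$\sum_{t\ge2}|\Sigma_{1t}|\le\sqrt{1-\rho^2}\sum_{h\ge1}h|\gamma(h)|\lesssim\ell^{-1/2}.$$

For $s,t\ge2$ we have $\Sigma_{st}=\gamma(s-t)$. Any finitely supported sequence $u$ satisfies $|\gamma*u-u|\le\sum_h|h||\gamma(h)|\operatorname{TV}(u)$. Splitting off the first coordinate of $u$ gives the first bound with $a=1$. Writing $\nu$ as $\mathbf 1$ plus $\sqrt\ell-1$ times the first unit vector gives the second.

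For other $a$, the matrix $\Sigma^a-I$ is a matrix of bounded norm times $\Sigma-I$. It follows that $\Sigma^a\nu=\mathbf 1+O(\sqrt\ell)$, which gives the claim about $\zeta$. The last claim follows by applying the first bound to each column of $Q^\circ$. ∎

Let $J$ be the lower shift matrix, and define $H$ by $Hx=\sqrt{1-\rho^2}\,y$. The matrix $H$ is lower triangular, with $H_{t1}=\rho^{t-1}$ and $H_{ts}=\sqrt{1-\rho^2}\,\rho^{t-s}$ for $2\le s\le t$. Since $HH'=(\rho^{|s-t|})$, its rows have unit length and $\|H\|^2\le\ell$. Define
$$B_j=J^j+(J^j)'\quad(0\le j<p),\qquad B_p=J^pH+(J^pH)'.$$
Put $n_j=1$ for $j<p$ and $n_p=\sqrt\ell$, so that $\sum_jn_j^2=L$. Finally, let
$$Q=I+\sum_{j=1}^pn_jB_j,\qquad W=\frac{x'Qx-E\,x'Qx}{T}.$$

**Lemma 3.** *Given $y_\partial$, the vectors $(x'B_jx)_{j=0}^p$ and $(s_h)_{h=0}^p$ are related by an invertible affine map. In particular, $W$ is a function of $C$.*

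*Proof.* Up to a function of $y_\partial$, the form $x'B_jx/2$ is the left side of (A.1). The generating polynomials are $u(\xi)=1-\rho\xi$ and either $v(\xi)=\xi^j(1-\rho\xi)$ for $j<p$, or $v(\xi)=\sqrt{1-\rho^2}\,\xi^p$ for $j=p$. These $p+1$ choices of $v$ form a basis of the polynomials of degree at most $p$.

It remains to show that the map from $v$ to the coefficients of $(s_h)$ in (A.1) is injective. If those coefficients vanish, then $\operatorname{Re}(v/u)=0$ on the unit circle. The function $v/u$ is analytic on the closed disc and real at zero, so $v=0$. ∎

Let $P$ be the orthogonal projection onto the subspace $\{x:y_\partial=0\}$. Explicitly, $P=P_I-vv'$. Here $P_I$ projects onto the coordinates $\mathcal I=\{p+1,\dots,T-p+1\}$, and $v$ is the unit vector proportional to $(\rho^{T-p+1-t})_{t\in\mathcal I}$. Put
$$m=E(Z\mid y_\partial),\qquad \sigma^2=1-\operatorname{Var}m,\qquad \tilde Z=(Z-m)/\sigma=\tilde\zeta'x .$$

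**Lemma 4.**

(a) *$\operatorname{Var}m\lesssim b$. Both $\tilde\zeta$ and $\Sigma\tilde\zeta$ equal $\iota+O(\sqrt b)$, and $P\Sigma\tilde\zeta=\Sigma\tilde\zeta$.*

(b) *The $B_j$ have disjoint supports and satisfy $|B_j|^2\le4T$, $\|B_j\|\le2n_j$, $\operatorname{tr}(B_jQ)=2n_j(T-j)$ and $|B_j\iota-2n_j\iota|\lesssim n_j\sqrt b$.*

(c) *$\|Q\|\lesssim L$ and $|Q|^2=(2L-1)T+O(L^2)$. For $|a|,|a'|\le1$, both $\Sigma^aQ\Sigma^{a'}$ and $\Sigma^aPQ\Sigma^{a'}$ are within $O(T\eta)$ of $Q$ in Frobenius norm. Consequently,*
$$W=O_*(\sqrt b),\qquad EW^2=4b+O(\sqrt b\,\eta).\tag{B.3}$$

*Proof.* (a) Summing geometric series gives $(v'\mathbf 1)^2\le\ell$, so $|(I-P)\iota|^2\le2b$. Write $m=u'x$ with $Pu=0$. By Lemma 2,
$$|u|^2\lesssim\operatorname{Var}m=u'\Sigma\zeta\le|u|\,|(I-P)\Sigma\zeta|\lesssim|u|\sqrt b.$$
This bounds $\operatorname{Var}m$ and gives the expansions of $\tilde\zeta=(\zeta-u)/\sigma$ and $\Sigma\tilde\zeta$. The last identity holds because $\tilde Z$ is uncorrelated with $y_\partial$.

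(b) Only the bound on $B_p\iota$ is not immediate from the definitions. We have $(H\mathbf 1)_t=\rho^{t-1}+\sqrt\ell(1-\rho^{t-1})$. The $s$th entry of $(J^pH)'\mathbf 1$ is $\sqrt\ell(1-\rho^{T-p-s+1})$ for $2\le s\le T-p$. It is zero for $s>T-p$ and at most $\ell$ for $s=1$. Hence $|B_p\mathbf 1-2\sqrt\ell\,\mathbf 1|^2\lesssim p\ell+\ell^2=\ell L$.

(c) The first two claims follow from (b) and the definition of $Q$. Let $Q^\circ$ be the Toeplitz matrix generated by the weights (1). It differs from $Q$ only in the first row and column, and $|Q-Q^\circ|\lesssim\ell$.

Each row of $Q^\circ$ has squared length at most $2L$. Therefore
$$|(I-P)Q|\lesssim\sqrt{pL}+\ell+\|Q\|\lesssim L.$$
Lemma 2 now gives both approximations, since $T\eta=\sqrt T+L$. Finally, $EW^2=2|\Sigma^{1/2}Q\Sigma^{1/2}|^2/T^2$. ∎

### B.3 A Vector Field that Preserves $C$

Let $G=G(x)$ be the $T\times(p+1)$ matrix with columns $PB_jx$. For $a\in\mathbb R^{p+1}$, write $B_a=\sum_ja_jB_j$.

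**Lemma 5.** *There is a constant $c_*>0$ such that the smallest singular value of $G$ is at least $2c_*\sqrt T$ outside a negligible event.*

*Proof.* We have $|Ga|^2=|P_IB_ax|^2-(v'B_ax)^2$. The second term is at most
$$|a|^2\sum_j(v'B_jx)^2=|a|^2O_*(L).$$
Each row of $B_a$ with index in $\mathcal I$ has length at least $|a|$, so $E|P_IB_ax|^2\gtrsim T|a|^2$. Fix $\epsilon>0$. It suffices to show that, outside a negligible event, the matrix $(x'B_iP_IB_jx)_{i,j}$ is within $O(\epsilon T)$ of its mean in operator norm.

The entry $(j,p)$ deviates from its mean by $O_*(\|B_j\|\,|B_p|)=O_*(n_j\sqrt T)$. The last row and column therefore deviate by $O_*(T\sqrt b)$.

For the remaining block, let $a_p=0$ and extend $x$ by zeros. Then $B_ax$ is a restriction of the convolution $\tilde a*x$, where $\tilde a(0)=2a_0$ and $\tilde a(\pm j)=a_j$ for $1\le j<p$. Define
$$F_1(\omega)=\sum_{|s-t|\le2p}x_sx_t\cos\{(s-t)\omega\},\qquad F_2(\omega)=\Big|\sum_{t\le2p}x_te^{it\omega}\Big|^2+\Big|\sum_{t>T-2p}x_te^{it\omega}\Big|^2 .$$
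Let $\hat a$ be the Fourier transform of $\tilde a$. Parseval's identity gives
$$\sum_{t\in\mathbb Z}(\tilde a*x)_t^2=\frac1{2\pi}\int|\hat a|^2F_1,\qquad 0\le\sum_{t\in\mathbb Z\setminus\mathcal I}(\tilde a*x)_t^2\le\frac1{2\pi}\int|\hat a|^2F_2 .$$

For each $\omega$, both $F_i(\omega)$ are quadratic forms with operator norm $O(p)$ and squared Frobenius norm $O(pT)$. Also, $EF_2(\omega)\lesssim p$. By Bernstein's inequality, the supremum norm of a trigonometric polynomial of degree $2p$ is at most twice its maximum modulus on a grid of $O(p)$ points. The Hanson–Wright inequality then gives
$$P\Big(\sup_\omega|F_i-EF_i|>\epsilon T\Big)\lesssim p\exp(-c_\epsilon T/p).$$
These events are negligible because $p\log T=o(T)$. Since $(2\pi)^{-1}\int|\hat a|^2\le4|a|^2$, the claim follows. ∎

**Lemma 6.** *There is a vector field $V$, regular enough for Meyer's inequality, along which every component of $C$ has derivative zero, and for which*
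$$D_1:=\nabla^*V-\tilde Z=-\tilde ZW+O_*(\eta),\qquad D_2:=1-\tilde\zeta'V=O_*(\eta).$$

*Proof. Step 1: an approximate field.* Let
$$V_0=\Sigma\tilde\zeta-\tilde Z\,PQx/T.$$
It takes values in the range of $P$, and both $V_0$ and $\nabla V_0$ are $O_*(1)$. We have $\tilde\zeta'\Sigma\tilde\zeta=1$ and $\tilde\zeta'PQx/T=O_*(b)$. Hence $\tilde\zeta'V_0=1+O_*(b)$ and
$$\nabla^*V_0=\tilde Z-\tilde Z\,\frac{x'\Sigma^{-1}PQx-\operatorname{tr}(PQ)}T+\frac{\tilde\zeta'PQx}T=\tilde Z-\tilde ZW+O_*(\eta).$$
The last equality uses $|\Sigma^{-1}PQ-Q|\lesssim T\eta$.

*Step 2: its failure to preserve $C$.* The vector $u=G'V_0$ has entries
$$u_j=(\Sigma\tilde\zeta)'B_jx-\tilde Z\,x'B_jPQx/T .$$
By Lemma 4, the first term is $2n_j\tilde Z+O_*(n_j\sqrt b)$. Put $\mathcal R=PQ\Sigma-Q$. Since $|B_jPQ|\lesssim n_j\sqrt{LT}$,
$$x'B_jPQx/T=2n_j(1-j/T)+\operatorname{tr}(B_j\mathcal R)/T+O_*(n_j\sqrt b).$$

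The $B_j$ are orthogonal in the Frobenius inner product, so Bessel's inequality gives
$$\sum_j\{\operatorname{tr}(B_j\mathcal R)\}^2\le4T|\mathcal R|^2\lesssim T^3\eta^2.$$
The leading terms in $u_j$ cancel, and $\sqrt{Lb}=\sqrt T\,b$. Therefore $u=O_*(\sqrt T\eta)$. Since $u$ is a cubic polynomial, $\nabla u=O_*(\sqrt T\eta)$ as well.

*Step 3: an exact correction.* On the set where the smallest singular value of $G$ is at least $c_*\sqrt T$, define
$$a=(G'G)^{-1}u,\qquad R=Ga,\qquad \Pi=G(G'G)^{-1}G'.$$
There $G'(V_0-R)=0$, $|a|\lesssim|u|/T$ and $|R|\lesssim|u|/\sqrt T$. Differentiation gives
$$dR=(I-\Pi)PB_a\,dx+G(G'G)^{-1}\{du-(dG)'R\}.$$

The $j$th entry of $(dG)'R$ is $(B_jR)'dx$. We have $\sum_j|B_jR|^2\le4L|R|^2$ and $|B_a|^2\le4T|a|^2$. Also, $\|G(G'G)^{-1}\|\lesssim T^{-1/2}$. Thus, on this set,
$$|R|+|\nabla R|\lesssim(|u|+|\nabla u|)/\sqrt T.\tag{B.4}$$

The smallest singular value of $G$ is a $2\sqrt L$-Lipschitz function of $x$. Let $\chi$ equal zero when this value is at most $c_*\sqrt T$, equal one when it is at least $2c_*\sqrt T$, and interpolate linearly. Then $|\nabla\chi|\lesssim1$. Set
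$$V=\chi\,(V_0-R).$$
This field lies in the range of $P$ and is orthogonal to every $B_jx$. By Lemma 3, it preserves $C$.

Finally, $V-V_0=-\chi R-(1-\chi)V_0$. By (B.4) and Lemma 5, this difference and its gradient are $O_*(\eta)$. Meyer's inequality and Step 1 complete the proof. ∎

### B.4 The End Correction

**Lemma 7.** *A positive constant multiple of $U$ equals $Z+N$, where $N$ is a function of $C$. There is an event $\mathcal E_1$, determined by $C$ and with negligible complement, such that*
$$N1_{\mathcal E_1}=O_*\big(\sqrt b\,(p^{-1/6}+\sqrt b)\big).$$

*Proof.* Put $\lambda=\rho/(1-\rho)$. Direct summation gives $\nu'x=(1-\rho)\{S+\lambda(y_1+y_T)\}$. Thus $(1-\rho)U/|\Sigma^{-1/2}\nu|=Z+N$, where
$$N=\frac{\nu'(I-\Sigma^{-1})x+(1-\rho)(\hat\lambda-\lambda)(y_1+y_T)}{|\Sigma^{-1/2}\nu|}.\tag{B.5}$$

For an AR($p$) process, the interior entries of $\Sigma_f^{-1}\mathbf 1$ equal $1/f(0)=(1-\rho)^2$. Since $\mathbf 1'\Sigma_f^{-1}y=(1-\rho)\nu'\Sigma^{-1}x$, the interior observations cancel from $\nu'(I-\Sigma^{-1})x$. Hence $N$ is a function of $C$.

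The denominator in (B.5) is of order $\sqrt T$. The first term of the numerator is $O_*(1)$ by Lemma 2, and $(1-\rho)(y_1+y_T)=O_*(\ell^{-1/2})$. It remains to show that
$$(\hat\lambda-\lambda)1_{\mathcal E_1}=O_*\big(\sqrt{L\ell}\,(p^{-1/6}+\sqrt b)\big).\tag{B.6}$$

By (B.1), $\Gamma(0)\asymp\ell$ and $\Gamma(0)-\Gamma(k)\asymp\min(k,\ell)$. The spectra of $y_t$ and $y_{t+k}-y_t$ are $O(\ell^2)$ and $O(\min(k,\ell)^2)$, respectively. A centered Gaussian vector $Y$ satisfies $\operatorname{Var}|Y|^2\le2\|\operatorname{Cov}Y\|\,E|Y|^2$. Moreover,
$$2(s_0-s_k)=\sum_{t\le T-k}(y_{t+k}-y_t)^2+O_*(k\ell).$$
It follows that
$$s_0=T\Gamma(0)\{1+O_*(\sqrt b)\},\qquad s_0-s_k=T\{\Gamma(0)-\Gamma(k)\}\{1+O_*(\sqrt b)\}.$$

Let $\mathcal E_1$ be the event that $s_0-s_k\ge T\{\Gamma(0)-\Gamma(k)\}/2$. On this event $\hat\lambda=\lambda_k\{1+O_*(\sqrt b)\}$, where
$$\lambda_k=\frac{k\Gamma(0)}{\Gamma(0)-\Gamma(k)}\asymp\max(k,\ell).$$
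If $\ell<k^2$, then (B.6) follows from $(k+\ell)/\sqrt{L\ell}\le2k/\sqrt p\lesssim p^{-1/6}$. If $\ell\ge k^2$, then (B.2) gives $\lambda_k=\lambda\{1+O(1/k)\}$, and (B.6) follows from $\lambda\le\ell\le\sqrt{L\ell}$. ∎

### B.5 Completion of the Proof

*The conditional distribution.* Let
$$h_t(u)=\frac{\Phi(\min(u,t))\{1-\Phi(\max(u,t))\}}{\phi(u)}.$$
This function solves the Stein equation $h_t'(u)-uh_t(u)=1\{u\le t\}-\Phi(t)$. The functions $h_t$, $h_t'$ and $uh_t(u)$ are bounded by one in absolute value, and the last is increasing (Chen, Goldstein and Shao, 2011, Lemma 2.3). Differentiation in $t$ gives $|h_t-h_s|\le|t-s|$, because $\Phi/\phi$ is increasing.

Integrate by parts along $V$ against $h_t(\tilde Z)$ times a smooth compactly supported function of $C$. The latter factor has derivative zero along $V$. Hence
$$E\{h_t'(\tilde Z)\,\tilde\zeta'V-h_t(\tilde Z)\nabla^*V\mid C\}=0,$$
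and so
$$\Xi(t):=P(\tilde Z\le t\mid C)-\Phi(t)=E\{h_t(\tilde Z)D_1+h_t'(\tilde Z)D_2\mid C\}.$$

Put $d_i=E(|D_i|\mid C)$. Then $d_1=O_*(\sqrt b)$ and $d_2=O_*(\eta)$. Almost surely, for all $s$ and $t$,
$$|\Xi(t)|\le d_1+d_2,\qquad |\Xi(t)-\Xi(s)|\le d_1|t-s|+2d_2 .$$

Let $h=h_z-h_{-z}$. Multiplying its Stein equation by $u^2-1$ and integrating against $\phi$ gives $E\{\tilde Zh(\tilde Z)\}=z\phi(z)$. Since $uh(u)$ has bounded variation, the conditional expectation given $C$ differs from this value by $O(d_1+d_2)$. As $W$ is a function of $C$, Lemma 6 yields
$$X:=\Xi(z)-\Xi(-z)=-z\phi(z)W+O_*(\eta).$$

*The critical value.* Let
$$e=d_1+d_2+|m|+|N|+\sqrt b,\qquad \mathcal E=\mathcal E_1\cap\{e\le e_0\},$$
where $e_0>0$ is a sufficiently small constant. The complement of $\mathcal E$ is negligible. On $\mathcal E$ we have $e=O_*(\sqrt b)$ and $e^2+d_2=O_*(\eta)$.

The conditional distribution function of $Z$ is $F(t)=(\Phi+\Xi)((t-m)/\sigma)$. On $\mathcal E$, uniformly for $|u|\le1$,
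$$\begin{aligned}F(z+u)&=\Phi(z)+\Xi(z)+\phi(z)(u-m)+O(u^2+e^2+d_2),\\F(-z-u)&=\Phi(-z)+\Xi(-z)-\phi(z)(u+m)+O(u^2+e^2+d_2).\end{aligned}\tag{B.7}$$

By Theorem 1(a) and Lemma 7, the test accepts when $|Z+N|\le z+c$, where $c=c(C)$ makes the conditional probability of this event equal to $1-\alpha$. For small $c$, (B.7) shows that this probability is
$$1-\alpha+X+2\phi(z)c+O(c^2+e^2+d_2).$$
The probability is nondecreasing in $c$, and $|X|\le2e$. Evaluating at $c=\pm Ke$ for a large constant $K$ shows that the solution satisfies $|c|\lesssim e$. Therefore, on $\mathcal E$,
$$c=zW/2+O_*(\eta).\tag{B.8}$$

*The power loss.* The average likelihood ratio at $\pm\theta_f$ is $\Lambda(Z)$, where $\Lambda(u)=e^{-\delta^2/2}\cosh\delta u$. Note that
$$z^2\Lambda'(z)\phi(z)=2A_\delta.\tag{B.9}$$
Let $\psi^\circ=1\{|Z|>z\}$. Both $\psi^\circ$ and $\psi_p$ have size $\alpha$, so
$$\Delta(\psi_p,f)=E\big[(\psi^\circ-\psi_p)\{\Lambda(Z)-\Lambda(z)\}\big].$$
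By the Cauchy–Schwarz inequality, the complement of $\mathcal E$ contributes $O(b^2)$.

On $\mathcal E$, put $u_+=c-N$. Integration by parts and (B.7) show that the conditional contribution of the upper tail is
$$\int_0^{u_+}\Lambda'(z+u)\{F(z+u_+)-F(z+u)\}\,du=\tfrac12\Lambda'(z)\phi(z)u_+^2+O\big(e(e^2+d_2)\big).$$
The lower tail gives the same expression with $c+N$ in place of $u_+$. Hence
$$\Delta(\psi_p,f)=\Lambda'(z)\phi(z)\,E\{(c^2+N^2)1_{\mathcal E}\}+O(\sqrt b\,\eta).$$

By (B.3), (B.8), (B.9) and Lemma 7, the right side is $2A_\delta b+O(\sqrt b\,\eta+bp^{-1/3})$. Since $\sqrt b\,\eta=b(L^{-1/2}+\sqrt b)$, Theorem 2 follows. ∎

## Appendix C. Proof of Theorem 4 and Corollary 1

The tolerance forces a test to be nearly uncorrelated with one particular score. A Lagrangian form of the Neyman–Pearson argument turns this constraint into a power loss. The reasoning is a testing counterpart of the bias–variance bounds of Low (1995).

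*Proof of Theorem 4.* Rescale so that (B.1) holds. Fix $\epsilon\in(0,1/2)$. In this proof put
$$k=\lceil(1-\epsilon)p_\tau\rceil,\qquad L=k+\ell,\qquad b=L/T.$$
Then $k\to\infty$, $b\to0$ and $\tau=o(b)$. Since $\epsilon$ is arbitrary, it suffices to show that every test $\psi$ with tolerance $\tau$ satisfies $\Delta(\psi,f)\ge2A_\delta b-o(b)$.

*Step 1: a path in the class.* Passing to subsequences, we may assume that either $\ell/k\to0$ or $\ell/k$ is bounded away from zero. In the first case let $a=0$. In the second let $a=(1+\rho)\rho^{1-k}$, which is bounded. Define $f_t$ by
$$\rho_t=\rho+at,\qquad \log g_t=\log g+t\Big\{1+2\sum_{h=1}^{k-1}(1-a\rho^{h-1})\cos h\omega\Big\},$$
for $|t|\le t_0:=\tau^{1-\epsilon/2}/L$.

For $1\le h<k$ we have $t_0\le\tau^{\epsilon/2}r^h/h$. Also, $t_0=o(1-\rho)$, and $\rho\to1$ in the second case. Since $M_0<M$, it follows that $f_t\in\mathscr F(r,M)$ for large $T$.

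The derivative of $\log f_t$ at zero is $\sum_h\kappa(h)e^{ih\omega}$, where now $\kappa(h)=1$ for $|h|<k$ and $\kappa(h)=a\rho^{|h|-1}$ otherwise. In both cases $\kappa\ge0$ has total variation $O(1)$, and
$$\sum_h\kappa(h)=\sum_h\kappa(h)^2=2L\{1+o(1)\},\qquad \sum_h|h|\kappa(h)\lesssim L^2.\tag{C.1}$$

*Step 2: the constraint.* For $|t|\le t_0$ and $j\le3$, we have $|\partial_t^jf_t|\lesssim L^jf_t$. Hence
$$\|\Sigma_{f_t}^{-1/2}(\partial_t^j\Sigma_{f_t})\Sigma_{f_t}^{-1/2}\|\lesssim L^j.$$
The first three derivatives of the log likelihood are therefore $O_*(L\sqrt T)$, $O_*(L^2T)$ and $O_*(L^3T)$. Thus $q(t)=E_{0,f_t}\psi$ satisfies $|q'''(t)|\lesssim L^3T^{3/2}$. A central difference gives
$$|q'(0)|\lesssim\tau/t_0+t_0^2L^3T^{3/2}=L(\tau^{\epsilon/2}+\tau^{2-\epsilon}T^{3/2})=o(L).$$

Define $x$, $\Sigma$ and $Z$ as in Section B.2, using the fixed value $\rho$. Let $\dot\Sigma$ be the derivative of the covariance of $x$ at $t=0$. Put $A=\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}$ and $\xi=\Sigma^{-1/2}x$. The score is $(\xi'A\xi-\operatorname{tr}A)/2$, so
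$$E\{\psi\,(\xi'A\xi-\operatorname{tr}A)/T\}=o(b).\tag{C.2}$$

*Step 3: the score.* Write $Z=n'\xi$, where $n=\Sigma^{1/2}\zeta$ is a unit vector. We claim that
$$\|A\|\le2L\{1+o(1)\},\qquad |A|^2=2LT\{1+o(1)\},\qquad n'An=2L\{1+o(1)\}.\tag{C.3}$$
The first bound holds because $|\partial_t\log f_t|\le\sum_h\kappa(h)$ at $t=0$.

Outside its first row and column, $\dot\Sigma$ is the Toeplitz matrix of $\gamma*\kappa$, and $|\gamma*\kappa-\kappa|\lesssim1$. Its first row and column have length $O(L)$. By Lemma 2, $A$ is within $O(\sqrt T+L)$ of the Toeplitz matrix of $\kappa$ in Frobenius norm. With (C.1), this proves the second claim.

For the third, Lemma 2 and (C.1) give
$$n'An=\iota'\dot\Sigma\iota+O(L\sqrt b)=\sum_h\kappa(h)+O\big(L/\sqrt T+L^2/T+L\sqrt b\big).$$

By (C.3), the component of $An$ orthogonal to $n$ has length $o(L)$. Decomposing $\xi$ along $n$ gives
$$(\xi'A\xi-\operatorname{tr}A)/T=Y+o_{L^2}(b),\qquad Y=2b(Z^2-1)+W_\perp .$$
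Here $W_\perp$ is a centered quadratic form that is independent of $Z$ and has variance $4b\{1+o(1)\}$. By (C.2), $E(\psi Y)=o(b)$.

*Step 4: the power bound.* For any fixed $\mu$, the average power satisfies
$$E\{\psi\Lambda(Z)\}\le\alpha\Lambda(z)+E\{\Lambda(Z)-\Lambda(z)-\mu Y\}_++o(b).$$

Let $\Psi(t)=E\{\Lambda(Z)-\Lambda(z)-t\}_+$. This function is Lipschitz and is smooth near zero, with
$$\Psi(0)=\beta-\alpha\Lambda(z),\qquad \Psi''(0)=2\phi(z)/\Lambda'(z).$$
Since $EW_\perp=0$ and $E|W_\perp|^3\lesssim b^{3/2}$,
$$E\Psi(\mu W_\perp)=\Psi(0)+4b\mu^2\phi(z)/\Lambda'(z)+o(b).$$

Now include the term $2b(Z^2-1)$ of $Y$. The resulting change in the positive part, divided by $b$, is bounded by $2|\mu||Z^2-1|$. It converges in probability to $-2\mu(Z^2-1)1\{|Z|>z\}$, whose mean is $-4\mu z\phi(z)$. Therefore
$$E\{\psi\Lambda(Z)\}\le\beta+4b\phi(z)\{\mu^2/\Lambda'(z)-\mu z\}+o(b).$$
Taking $\mu=z\Lambda'(z)/2$ and using (B.9) gives the bound $\beta-2A_\delta b+o(b)$. ∎

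*Proof of Corollary 1.* We have $p_{opt}\sim p_\tau+\log T/\{2\log(1/r)\}\to\infty$. By Theorem 1(c), the size distortion is at most $K\tau/p_{opt}$, which is below $\tau$ for large $T$. The last term in Theorem 2 is $o(1/T)$. Compare Theorems 2 and 4. ∎

## Appendix D. Proof of Theorem 3

We evaluate the reference law through a fitted Gaussian autoregression and a local limit theorem. Constants may now depend on the error process.

*Step 1: the fit.* Let $\hat f$ be the Yule–Walker AR($p$) spectrum, whose autocovariances at lags $h\le p$ are $s_h/T$. We follow the argument of Berk (1974).

Assumption 2 gives $E\{s_h/T-\Gamma(h)\}^2\lesssim1/T$, uniformly in $h\le p$. The fitted Toeplitz matrix therefore has operator norm error $O_P(p/\sqrt T)$. The fitted coefficients differ from the population coefficients of order $p$ by $O_P(p^{3/2}/\sqrt T)$ in absolute sum.

For summable autocovariances and $f>0$, the population coefficients converge in absolute sum to the AR($\infty$) coefficients (Baxter, 1962). The innovation variances converge as well. Thus $\sup|\hat f-f|\to0$ in probability.

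Also, $|y_\partial|^2=O_P(p)$ and $U-S=O_P(k)=o_P(\sqrt T)$. It is therefore enough to consider deterministic sequences of values of $C$ with $\sup|\hat f-f|\to0$ and $|y_\partial|^2\lesssim p$. We show that along them the reference law of $S/\sqrt T$ exists for large $T$ and converges to $N(0,\Omega)$.

*Step 2: the characteristic function.* Draw $y^*$ from $N(0,\Sigma_{\hat f})$ conditionally on $y^*_\partial=y_\partial$. Then $y^*=\mu+F\xi$, where $\xi\sim N(0,I_{T-2p})$ and $|\mu|^2\lesssim p$. The matrix $F$ vanishes on the end rows, and its singular values are bounded above and away from zero.

The matrix $\Sigma_{\hat f}-FF'$ has bounded norm and rank at most $2p$. The end entries of $\Sigma_{\hat f}\mathbf 1$ have total length $O(\sqrt p)+o(\sqrt T)$. Hence conditioning changes the variance of the sum by $o(T)$, and
$$\Omega_T:=|F'\mathbf 1|^2/T\to\Omega.$$

Let $X=T^{-1/2}(s_0^*-s_0,\dots,s_p^*-s_p,S^*)$, where stars denote statistics of $y^*$. For $u=(a,t)\in\mathbb R^{p+1}\times\mathbb R$, write
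$$u'X=\xi'A\xi-\operatorname{tr}A+v'\xi+E\,u'X,\qquad A=\frac1{2\sqrt T}\,F'\sum_{h=0}^pa_h\{J^h+(J^h)'\}F.$$
Since $Es_h^*-s_h=O(p)$, we have
$$|A|\asymp|a|,\qquad \|A\|\lesssim\sqrt{p/T}\,|a|,\qquad \Big|v-\frac{tF'\mathbf 1}{\sqrt T}\Big|\lesssim\frac{p|a|}{\sqrt T},\qquad |E\,u'X|\lesssim\frac{p^{3/2}|u|}{\sqrt T}.$$

Fix $R>0$ and let $|u|\le R\sqrt p$. Diagonalizing $A$ shows that the cumulants of order three and higher contribute $O(\|A\|(|A|^2+|v|^2))=O(p^2/\sqrt T)$ to the log characteristic function. Therefore, uniformly on this ball,
$$Ee^{iu'X}=\exp(-|A|^2-t^2\Omega_T/2)\{1+o(1)\}.\tag{D.1}$$

*Step 3: the tail.* Let $\lambda_j$ be the eigenvalues of $A$, and let $v_j$ be the coordinates of $v$ in an eigenbasis. For every $u$,
$$|Ee^{iu'X}|=\prod_j(1+4\lambda_j^2)^{-1/4}\exp\Big(-\frac12\sum_j\frac{v_j^2}{1+4\lambda_j^2}\Big).$$

Choose $K$ so that $q:=Kp|a|^2/T\ge4\|A\|^2$. By concavity of the logarithm, the product is at most $(1+q)^{-2n}$ for some $n\asymp T/p$. Moreover, $|v|^2\ge ct^2-O(pq)$ and $p=o(n)$. Using $q/(1+q)\le\log(1+q)$, and allowing $c>0$ to change, we obtain
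$$|Ee^{iu'X}|\le(1+q)^{-n}\exp\{-ct^2/(1+q)\}\le(1+c|u|^2/n)^{-n}.$$

The multivariate Student integral gives $\int(1+c|u|^2/n)^{-n/2}du\le K_1^p$. For large $T$, the integral of the last bound over $|u|>R\sqrt p$ is consequently at most $K_1^pe^{-cR^2p/4}$. The Gaussian function in (D.1) has a tail bound of the same form, and its total integral is at least $c_1^p$. For a large fixed $R$, both tails are of smaller order than that total.

*Step 4: inversion.* Fourier inversion shows that $X$ has a bounded continuous density. Its value at $(0,s)$ is
$$\varpi_T\{\Omega_T^{-1/2}\phi(s/\sqrt{\Omega_T})+o(1)\},\qquad \varpi_T=(2\pi)^{-p-1}\int e^{-|A|^2}da.$$
The same argument with $t=0$ shows that the first $p+1$ coordinates have a continuous density, with value $\varpi_T\{1+o(1)\}$ at zero.

By (A.1), the density of the interior of $y^*$ is a positive continuous function of $(s_h^*)$. Also, $S^*$ is bounded on the sets that define the reference law. The reference law of $S/\sqrt T$ therefore exists at the given value of $C$, and its density is the ratio of the two densities above. By Scheffé's lemma it converges to $N(0,\Omega)$.

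The critical value for $|U|$ is thus $z\sqrt{T\Omega}\{1+o_P(1)\}$. The central limit theorem in Assumption 2 completes the proof. ∎
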